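\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{conjecture}{Conjecture}
\newcommand{\W}{\bm{\mathcal W}}
\newcommand{\X}{\bm{\mathcal X}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\sA}{\mathsf A}
\newcommand{\sC}{\mathsf C}
\newcommand{\sG}{\mathsf G}
\newcommand{\sI}{\mathsf I}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\bphi}{\bm\phi}
\newcommand{\bpsi}{\bm\psi}
\newcommand{\bl}{\bm\ell}
\newcommand{\bh}{\bm h}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Targeted Advertising with Context Tensors of Any Order:\\
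The Polynomial-Time Regret Exponent Is 7/10}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online advertising on a social network in which each activation probability is a multilinear function of $D$ feature vectors of dimension $d$. The coefficient tensor has $d^D$ entries, and we ask what regret is possible when both running time and regret must be polynomial in $D$ and $d$. For arbitrary contexts, the best guarantee we know of over $T$ rounds is $T^{3/4}$. It comes from kernel methods, which ignore the structure of the coefficients. We give a polynomial-time algorithm with regret $\tilde O(T^{7/10})$ for tensors of bounded nuclear norm and any rank. Its core is an online regression method with square-loss regret $\tilde O(D(d+d^{1/5}n^{2/5}))$ on every sequence of $n$ samples. Under the tensor PCA conjecture, both exponents are optimal in polynomial time, whereas the optimal regret exponent with unlimited computation is $2/3$. The same conjecture rules out an efficient $\sqrt T$ guarantee that is polynomial in $D$ and $d$, even at rank two.
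\end{abstract}

\section{Introduction}

An advertiser on a social network gives a promotion to a few seed users and relies on word of mouth to reach the others. The outcome depends on the \emph{activation probabilities} of the edges. These are unknown and change with the product and the campaign, so they must be learned while the campaigns run. This is the contextual form of online influence maximization (IM).

\citet{ide} proposed describing an activation by any number $D$ of feature vectors: the two users, the product, the campaign strategy, and so on. The vectors form a rank-one \emph{context tensor}, and the expected response is its inner product with a \emph{susceptibility tensor} of canonical polyadic (CP) rank $R$. Their algorithm, $\mathtt{TensorUCB}$, uses mean-field variational inference to avoid handling all $d^D$ coefficients. They state a $\sqrt T$ regret bound that is polynomial in $D$, $R$ and $d$. That bound takes the variational predictive distribution as given, and they leave the effect of the approximation as an open problem. Behind this lies a more basic question: \emph{what regret can any algorithm guarantee if its running time and its regret must both be polynomial in the number of modes?}

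Three answers follow from standard tools. Vectorizing the tensor gives regret of order $d^{D/2}\sqrt T$. Exponential weights over all CP factors gives $\sqrt{RDdT}$, but takes exponential time. Finally, inner products between context tensors cost only $O(Dd)$, so the dimension-free algorithms of \citet{abelong} and \citet{squarecb} can be run in kernel form. This meets both requirements, with regret $T^{3/4}$.

We show that the answer is $T^{7/10}$ when the factors have bounded total weight and the rank is unrestricted. The upper bound is unconditional and allows contexts chosen by an adaptive adversary. The lower bound assumes the standard hardness conjecture for tensor PCA, and holds for two users and i.i.d.\ contexts. Table~\ref{tab:main} summarizes the results.

\begin{table}[h]
\centering
\caption{Best exponent $\theta$ in a regret bound $\mathrm{poly}\cdot T^\theta$. The prefactor is polynomial in $D$, $d$, the norm bound and the network size. Lower bounds in the last column assume Conjecture~\ref{conj}.}
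\label{tab:main}
\begin{tabular}{l|c|c}
\hline\hline
dependence on the rank $R$ & unlimited time & polynomial time\\
\hline
none & $2/3$ & $\bm{7/10}$ (previously at most $3/4$)\\
polynomial & $1/2$ & between $2/3$ and $7/10$\\
\hline
\end{tabular}
\end{table}

Our regression method, $\mathtt{TensorSplit}$, never estimates the CP factors. At each cut between consecutive modes, it learns up to $m$ frequently occurring directions on either side. Every context tensor then splits into a part that lies in a space of dimension $Ddm^2$, and $D-1$ matrices whose row and column directions are \emph{both} rare. Over $n$ samples, ridge regression handles the first part at a cost of about $Ddm^2$, and a trace-norm learner handles the rest at a cost of about $D\sqrt{n/m}$. Balancing the two gives $n^{2/5}$, and exploration turns this into $\sqrt{T\cdot T^{2/5}}=T^{7/10}$.

\section{Related work}

\paragraph{Contextual IM.}
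\citet{chen} and \citet{wangchen} treat IM as a bandit problem with probabilistically triggered arms, and \citet{wen} add linear edge features. We reduce IM to online regression in the spirit of \citet{squarecb}. Since seeds can be optimized only approximately, our reduction uses simulated counts, an idea of \citet{xuzeevi}.

\paragraph{Tensor bandits.}
Regret bounds of order $\sqrt T$ are known for several low-rank matrix and tensor models \citep{jun,huang,shi,liukang}. These works rely on a favorable exploration distribution or action set and treat the order as fixed. They do not give time and regret polynomial in $D$ for arbitrary contexts.

\paragraph{Tensor regression.}
Balanced unfoldings are a standard relaxation for tensor recovery \citep{mu}. \citet{barak} related the $d^{D/2}$ barrier in tensor completion to random XOR formulas, and \citet{licai} study online tensor learning. All three use random designs. Separating frequent from rare inputs appears in distribution-free matrix completion \citep{shamir}. Our nested subspaces are an online form of tensor-train truncation \citep{oseledets}, which has also been used to handle high-order moments implicitly \citep{liuli,dk}. We use the ridge identity of \citet{zhdanov}, and matrix exponentiated gradient \citep{tsuda} with a variance correction \citep{steinhardt,burkholder}. Our contributions are the two-sided online decomposition, the coupling of the two learners that exploits it, and the matching lower bound.

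\section{Problem Setting}

\subsection{Data model}

Let $\mathcal G=(\cV,\cE)$ be a directed graph. At the start of round $t=1,\dots,T$, the learner sees a context tensor for each edge $e$:
\begin{equation}\label{eq:context}
\X_{t,e}=\bphi_1\circ\cdots\circ\bphi_D,\qquad \bphi_l\in\R^d,\quad \|\bphi_l\|\le1,\quad D\ge2 .
\end{equation}
Here $\circ$ is the outer product, and the tensor is given by its factors. Typically $\bphi_1$ and $\bphi_2$ describe the endpoints of $e$, and the other vectors describe the campaign. We allow all of them to depend arbitrarily on $t$, $e$ and the past.

The learner then chooses a set $\cS_t$ of $K$ seeds. Each edge has an independent response $y_{t,e}\in\{0,1\}$ with mean $p^*_{t,e}$, and is \emph{live} if the response is $1$. Fix a depth $H\ge1$. The users within $H$ live steps of $\cS_t$ are activated. The learner observes the responses of all edges leaving users within $H-1$ live steps of $\cS_t$. Thus $H=1$ gives the feedback used by \citet{ide}, and $H=|\cV|$ gives the full independent cascade model with edge-level feedback.

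For probabilities $\sP=[p_e]$, let $f(\cS,\sP)$ be the expected number of activated users, and let $\pi_e(\cS,\sP)$ be the probability that $e$ is observed.

\subsection{Tensor model}

We assume $p^*_{t,e}=(\W,\X_{t,e})\in[0,1]$, where $(\cdot,\cdot)$ is the entrywise inner product and
\begin{equation}\label{eq:cp}
\W=\sum_{r=1}^R\bm w^{1,r}\circ\cdots\circ\bm w^{D,r},\qquad
\sum_{r=1}^R\prod_{l=1}^D\|\bm w^{l,r}\|\le\nu .
\end{equation}
The learner knows $\nu\ge1$ and $T$. With $R$ unrestricted, Eq.~\eqref{eq:cp} describes the ball of radius $\nu$ in the tensor nuclear norm.

Let $\W_{[j]}$ be the $d^j\times d^{D-j}$ matrix whose rows are indexed by the first $j$ modes. By the triangle inequality, its trace norm satisfies
\begin{equation}\label{eq:unfold}
\|\W_{[j]}\|_{\rm tr}\le\nu\qquad(j=1,\dots,D-1).
\end{equation}
Our algorithm needs only Eq.~\eqref{eq:unfold}. It therefore also covers tensor trains of rank $r$ and unit Frobenius norm, with $\nu=\sqrt r$.

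\subsection{Regret and running time}

A subroutine $\mathtt{ORACLE}(\sP)$ returns $K$ seeds whose spread is at least $\eta$ times the optimum under $\sP$. Greedy selection achieves any fixed $\eta<1-1/\mathrm e$ in randomized polynomial time \citep{kempe}. We use the approximation regret of \citet{chen}:
\[
\Reg_T\triangleq\sum_{t=1}^T\E\Big[\eta\max_{|\cS|=K}f(\cS,\sP^*_t)-f(\cS_t,\sP^*_t)\Big].
\]
Running times ignore numerical precision, and a symmetric eigendecomposition is counted as cubic. The notation $\tilde O$ hides logarithms of all parameters.

\section{Online tensor regression by splitting}\label{sec:regression}

This section describes $\mathtt{TensorSplit}$. It receives at most $n$ samples. At time $\tau$ it sees a tensor $\X_\tau$ of the form~\eqref{eq:context}, predicts $\hat p_\tau\in[0,1]$, and then sees $y_\tau\in[0,1]$. No probabilistic model is assumed. The lemmas are proved in Appendix~\ref{app:regression}.

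\subsection{Splitting a stream of vectors}

A \emph{splitter} with capacity $m$ receives vectors $\bm x_1,\bm x_2,\dots$ of norm at most one. It keeps an orthonormal list, initially empty. Let $\sQ_\tau$ be the projection onto the orthogonal complement of the list after time $\tau$, with $\sQ_0=\sI$, and let $\sC_\tau=\sum_{s\le\tau}\bm x_s\bm x_s^\top$.

At time $\tau$, the splitter diagonalizes $\sQ_{\tau-1}\sC_\tau\sQ_{\tau-1}$ and appends all eigenvectors whose eigenvalue exceeds $n/m$. It then outputs the \emph{light part} $\bl_\tau=\sQ_\tau\bm x_\tau$ and the \emph{heavy part} $\bh_\tau=\bm x_\tau-\bl_\tau$. Earlier outputs are not revised.

\begin{lemma}\label{lem:split}
The list always has fewer than $m$ vectors, and
\[
\sum_\tau\bl_\tau\bl_\tau^\top\preceq\Lambda\sI,\qquad
\Lambda\triangleq(1+\lceil\log_2n\rceil)^2\,\frac nm .
\]
\end{lemma}

\subsection{Decomposition of the context tensor}

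We run two splitters for each cut $j=1,\dots,D-1$. Omitting the time index and starting from $\bh_0=1$, their inputs and outputs are
\[
\bh_{j-1}\circ\bphi_j=\bh_j+\bl_j,\qquad
\bphi_{j+1}\circ\cdots\circ\bphi_D=\bh'_j+\bl'_j .
\]
Substituting these identities for $j=1,\dots,D-1$ in turn gives
\begin{equation}\label{eq:decomp}
\X=\bh_{D-1}\circ\bphi_D+\sum_{j=1}^{D-1}\bl_j\circ\bh'_j+\sum_{j=1}^{D-1}\bl_j\circ\bl'_j .
\end{equation}
The nesting gives $\bl_j$ two properties at once: it is light, and it lies in a space of dimension at most $md$. The second makes $\bl_j\circ\bh'_j$ low-dimensional, while the first makes $\bl_j\circ\bl'_j$ light on both sides.

All vectors are stored in orthonormal coordinates. We store $\bh_j$ and $\bh'_j$ by their coefficients in the corresponding lists, padded with zeros to length $m$. Then $\bh_{j-1}\circ\bphi_j$ and $\bl_j$ are vectors in $\R^{md}$. Inner products between suffixes $\bphi_{j+1}\circ\cdots\circ\bphi_D$ are products of ordinary inner products. Running Gram--Schmidt on the suffixes in order of arrival therefore gives coordinates in $\R^n$ for them and for $\bl'_j$. Basis vectors are only appended, so earlier coordinates remain valid.

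Let $\bpsi$ be the concatenation of $\bh_{D-1}\circ\bphi_D$ and the $D-1$ vectors $\bl_j\circ\bh'_j$. Let $\sZ$ be the block-diagonal matrix with one $1\times1$ zero block and the blocks
\[
\begin{pmatrix}0&\bl_j\bl_j'^\top\\ \bl'_j\bl_j^\top&0\end{pmatrix},\qquad j=1,\dots,D-1 .
\]
Their dimensions satisfy $d_\psi\le Ddm^2$ and $d_Z\le D(md+n)$. A \emph{density matrix} is a positive semidefinite matrix of trace one.

\begin{lemma}\label{lem:represent}
We have $\|\bpsi_\tau\|\le1$ and $\sum_\tau\sZ_\tau^2\preceq\Lambda\sI$. For every context sequence and every $\W$ satisfying Eq.~\eqref{eq:unfold}, there are a vector $\bm a$ with $\|\bm a\|^2\le D\nu^2$ and a density matrix $\rho$ such that
\[
(\W,\X_\tau)=\bm a^\top\bpsi_\tau+D\nu\,\Tr(\rho\,\sZ_\tau)\qquad\text{for all }\tau .
\]
\end{lemma}

\subsection{Online updates}

It remains to learn $\bm a$ and $\rho$ together. Logarithmic regret for $\bm a$ relies on the curvature of the square loss, but this curvature controls only the sum of the two prediction errors. We resolve this by subtracting from $\sZ_\tau$ the part that ridge regression predicts from $\bpsi_\tau$. Define
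\begin{align*}
\sA_\tau&=\nu^{-2}\sI+\sum_{s\le\tau}\bpsi_s\bpsi_s^\top,&
\kappa_\tau&=\bpsi_\tau^\top\sA_{\tau-1}^{-1}\bpsi_\tau,\\
\alpha_{\tau,s}&=\bpsi_\tau^\top\sA_{\tau-1}^{-1}\bpsi_s,&
\tilde\sZ_\tau&=\sZ_\tau-\sum_{s<\tau}\alpha_{\tau,s}\sZ_s .
\end{align*}
With $b=D\nu$ and $\epsilon=1/(2\sqrt\Lambda)$, the prediction and update are
\begin{align}
\rho_\tau&\propto\exp\Big(-\sum_{s<\tau}(\epsilon\sG_s+\epsilon^2\sG_s^2)\Big),\qquad \Tr\,\rho_\tau=1,\label{eq:rho}\\
\hat p_\tau&=\mathrm{clip}_{[0,1]}\Big(\sum_{s<\tau}\alpha_{\tau,s}y_s+b\,\Tr(\rho_\tau\tilde\sZ_\tau)\Big),\qquad
\sG_\tau=\frac{\hat p_\tau-y_\tau}{1+\kappa_\tau}\,\tilde\sZ_\tau .\label{eq:predict}
\end{align}

\begin{lemma}\label{lem:hybrid}
Let $b>0$, and let $\bpsi_\tau$ and $\sZ_\tau$ be any vectors and symmetric matrices with $\|\bpsi_\tau\|\le1$ and $\sum_\tau\sZ_\tau^2\preceq\Lambda\sI$. For every $\bm a$ and every density matrix $\rho$, the updates \eqref{eq:rho}--\eqref{eq:predict} satisfy
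\begin{multline*}
\sum_\tau(y_\tau-\hat p_\tau)^2-\sum_\tau\big(y_\tau-\bm a^\top\bpsi_\tau-b\,\Tr(\rho\,\sZ_\tau)\big)^2\\
\le\frac{\|\bm a\|^2}{\nu^2}+d_\psi\ln(1+n\nu^2)+b\sqrt\Lambda\,(4\ln d_Z+1).
\end{multline*}
\end{lemma}

The numbers $\alpha_{\tau,s}$ and $\kappa_\tau$ can be computed from the Gram matrix of the $\bpsi_s$, and the exponential is taken block by block. One step therefore costs $O(D(n+md)^3)$.

\section{Seed Selection Algorithm}\label{sec:algorithm}

\subsection{Optimistic candidates}

$\mathtt{TensorSplit}$ gives predictions but no confidence intervals. In each round we therefore build a list of candidate seed sets and play a random member. An edge receives a bonus if the candidates chosen so far are unlikely to observe it.

Write $g=f/|\cV|$. The construction uses estimates $\bar g$ and $\bar\pi_e$, evaluated at known probabilities, such that
\begin{equation}\label{eq:mc}
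g\le\bar g\le g+1/T,\qquad \pi_e\le\bar\pi_e\le\min\{1,\pi_e+1/T\}.
\end{equation}
By Hoeffding's inequality, polynomially many simulated cascades provide such estimates. We allow a total failure probability of $1/T$ per round for these estimates and for $\mathtt{ORACLE}$.

\subsection{Algorithm summary}

Algorithm~\ref{alg} gives the procedure. It can use any online forecaster, and $L\ge1$ denotes a bound on that forecaster's square-loss regret over at most $T$ samples. With $\mathtt{TensorSplit}$, the running time is polynomial in $D$, $d$, $\nu$, $|\cV|$ and $T$. It does not depend on $R$.

\begin{algorithm}[h]
\caption{Contextual IM from online tensor regression}\label{alg}
\begin{algorithmic}
\State Set $\gamma=\sqrt{T/(|\cE|L)}$ and $\Omega=\{1,\frac12,\dots,2^{-\lceil\log_2T\rceil}\}$.
\For{$t=1,\dots,T$}
\State For each $e$, get $\hat p_e$ by giving $\X_{t,e}$ to a temporary copy of the forecaster. Set $c_e=1$.
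\For{$i=1,\dots,T$}
\State For each $\omega\in\Omega$, set $p_e^\omega=\min\{1,\hat p_e+\sqrt{\omega T/(\gamma c_e)}\}$ and $\cS^\omega=\mathtt{ORACLE}(\sP^\omega)$.
\State Let $\cS^{(i)}$ be the $\cS^\omega$ with the largest score $\bar g(\cS^\omega,\sP^\omega)-\omega$.
\State Set $c_e\gets c_e+\bar\pi_e(\cS^{(i)},\hat\sP)^2$ for each $e$.
\EndFor
\State Play $\cS_t=\cS^{(i)}$ for a uniformly random $i$.
\State Draw $e\in\cE$ uniformly. If it was observed, update the forecaster with $(\X_{t,e},y_{t,e})$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Regret analysis}

We begin with the regression guarantee.

\begin{theorem}\label{thm:regression}
Let $m=\lceil(\nu^2n/d^2)^{1/5}\rceil$. For every sequence of at most $n$ samples and every $\W$ satisfying Eq.~\eqref{eq:unfold}, $\mathtt{TensorSplit}$ satisfies
\[
\sum_\tau(y_\tau-\hat p_\tau)^2-\sum_\tau\big(y_\tau-(\W,\X_\tau)\big)^2
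\le O\Big(D\big(d+\nu^{4/5}d^{1/5}n^{2/5}\big)\ln^2(Ddn\nu)\Big).
\]
\end{theorem}

The model need not be correct for this to hold. For i.i.d.\ samples from any distribution, averaging the successive predictors gives excess risk of order $n^{-3/5}$, compared with the kernel rate $n^{-1/2}$.

\begin{theorem}\label{thm:upper}
Under Eq.~\eqref{eq:unfold}, Algorithm~\ref{alg} with $\mathtt{TensorSplit}$ and $n=T$ runs in polynomial time and satisfies
\[
\Reg_T\le\tilde O\Big(|\cV|\,|\cE|^{5/2}\sqrt D\,\big(\sqrt{dT}+\nu^{2/5}d^{1/10}T^{7/10}\big)\Big).
\]
\end{theorem}

For an ordinary contextual bandit with $A$ arms, combining Theorem~\ref{thm:regression} with SquareCB \citep{squarecb} gives the same bound with $\sqrt A$ in place of the graph factor.

The lower bound uses the following conjecture about the model of \citet{richard}.

\begin{conjecture}[Tensor PCA]\label{conj}
Fix $k\ge3$ and $\delta>0$. Let $\bm v$ be uniform in $\{\pm1\}^{n}$, let $G$ be an order-$k$ tensor with i.i.d.\ standard Gaussian entries, and let $\lambda=n^{-k(1/4+\delta)}$. No randomized polynomial-time test distinguishes $\lambda\bm v^{\circ k}+G$ from $G$ with both error probabilities tending to zero as $n\to\infty$.
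\end{conjecture}

Known efficient algorithms stop at $\lambda\approx n^{-k/4}$ \citep{hopkins}, and low-degree polynomials fail below this level \citep{kunisky}. \citet{bresler} derive the threshold from the conjectured hardness of noisy XOR. Our reduction reads only off-diagonal blocks, so it applies equally to the version with symmetric noise.

\begin{theorem}\label{thm:lower}
Assume Conjecture~\ref{conj}. Let $0\le\alpha\le1/5$ and $\varepsilon,C>0$. There is an order $D$ for which no algorithm running in time polynomial in $d$ and $T$ satisfies
\[
\Reg_T\le Cd^C\,T^{2/3+\alpha/6-\varepsilon}
\]
for all $d$ and $T$ and all instances of Eq.~\eqref{eq:cp} with $\nu=1$ and $R\le1+T^\alpha$. This holds with two users, $K=1$, $\eta=1$, fixed user features and i.i.d.\ campaign features, even if all responses are revealed.
\end{theorem}

At $\alpha=1/5$ the exponent is $7/10$, matching Theorem~\ref{thm:upper}. The exponent $2/5$ in Theorem~\ref{thm:regression} is then also optimal, since a better forecaster could be used in Algorithm~\ref{alg}. At $\alpha=0$ the theorem excludes a polynomial-time guarantee of the form $\mathrm{poly}(D,R,d)\sqrt T$, already for $R=2$. Under the conjecture, no refinement of the variational approximation can supply such a guarantee.

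The last theorem, which is unconditional, shows that these limits are computational.

\begin{theorem}\label{thm:stat}
Assume Eq.~\eqref{eq:cp}, with no limit on running time.
\begin{enumerate}
\item[(a)] Regret $\tilde O(|\cV||\cE|^{5/2}\sqrt{\nu Dd}\,T^{2/3})$ is achievable for unrestricted rank.
\item[(b)] Regret $\tilde O(|\cV||\cE|^{5/2}\sqrt{RDdT})$ is achievable for known $R$.
\item[(c)] For all $\varepsilon,C>0$, there is an order $D$ for which no algorithm has regret at most $Cd^CT^{2/3-\varepsilon}$ for all $d$, $T$ and $R$, even with two users and $K=\nu=\eta=1$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:regression}--\ref{thm:stat} are proved in Appendices~\ref{app:regression}--\ref{app:stat}, respectively.

\section{Concluding remarks}

Context tensors of arbitrary order can be learned in polynomial time, without assumptions on the distribution of contexts, at a rate better than the kernel rate. For tensors of bounded nuclear norm, the resulting regret exponent $7/10$ is optimal under the tensor PCA conjecture.

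For constant rank, we have only placed the polynomial-time exponent between $2/3$ and $7/10$. We have also not optimized the dependence on $d$ or on the graph. Finally, our cost per round grows polynomially with the horizon, so practical use would require a sketched implementation.

\appendix
\numberwithin{equation}{section}
\section*{Appendix}

\section{Derivation of the regression bound}\label{app:regression}

\subsection{Bounding the light parts (Lemma~\ref{lem:split})}

A shorter stream can be padded with zero vectors, so assume it has length $n$. Each appended vector $\bm e$ is orthogonal to the earlier ones and satisfies $\bm e^\top\sC_n\bm e>n/m$. Since $\Tr\,\sC_n\le n$, there are fewer than $m$ of them. By construction,
\begin{equation}\label{eq:invariant}
\sQ_\tau\sC_\tau\sQ_\tau\preceq(n/m)\sI\qquad\text{for all }\tau .
\end{equation}

We handle the changing projections by the Rademacher--Menshov dyadic argument. Let $J=\lceil\log_2n\rceil$, and put $\sQ_\tau=\sQ_n$ and $\bm x_\tau=\bm 0$ for $\tau>n$. For $1\le\tau\le n$, the interval $(\tau,2^J]$ is a disjoint union of at most $J$ dyadic intervals $(a,a']$. Each has length less than $2^J$ and has $a\ge\tau$. Hence $\sQ_\tau=\sQ_n+\sum(\sQ_a-\sQ_{a'})$, with the sum over those intervals. For a unit vector $\bm v$, Cauchy--Schwarz gives
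\[
\sum_\tau(\bm v^\top\bl_\tau)^2\le(J+1)\Big[\sum_\tau(\bm v^\top\sQ_n\bm x_\tau)^2
+\sum_{(a,a']}\sum_{\tau\le a}\big(\bm v^\top(\sQ_a-\sQ_{a'})\bm x_\tau\big)^2\Big],
\]
where $(a,a']$ now ranges over all dyadic intervals in $(0,2^J]$ with $a\ge1$.

The first sum in the bracket is at most $n/m$ by Eq.~\eqref{eq:invariant}. The vector $(\sQ_a-\sQ_{a'})\bm v$ lies in the range of $\sQ_a$, so each inner sum is at most $(n/m)\|(\sQ_a-\sQ_{a'})\bm v\|^2$. For intervals of a given length, the projections $\sQ_a-\sQ_{a'}$ are mutually orthogonal, so these squared norms add up to at most one. There are $J$ lengths, and the total is at most $(J+1)^2n/m$. \qed

\subsection{Representing the tensor (Lemma~\ref{lem:represent})}

Orthogonality gives $\|\bh_j\|^2+\|\bl_j\|^2\le\|\bh_{j-1}\|^2$ and $\|\bh'_j\|^2+\|\bl'_j\|^2\le1$. Thus every splitter receives vectors of norm at most one, and
\[
\|\bpsi\|^2\le\|\bh_{D-1}\|^2+\sum_j\|\bl_j\|^2\le1 .
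\]
The square of the $j$-th block of $\sZ$ is $\mathrm{diag}(\|\bl'_j\|^2\bl_j\bl_j^\top,\ \|\bl_j\|^2\bl'_j\bl_j'^\top)$. Lemma~\ref{lem:split} therefore gives $\sum_\tau\sZ_\tau^2\preceq\Lambda\sI$.

Now fix the orthonormal bases reached at the end of the sequence. Each of the $D$ parts of $\bpsi_\tau$ is the coordinate vector of a term of Eq.~\eqref{eq:decomp} in a fixed subspace. Let the matching part of $\bm a$ be the coordinate vector of the projection of $\W$ onto that subspace. Each part has norm at most $\|\W\|_F\le\|\W_{[1]}\|_{\rm tr}\le\nu$. This accounts for all terms of Eq.~\eqref{eq:decomp} except the last sum.

In coordinates, $(\W,\bl_j\circ\bl'_j)=\bl_j^\top\mathsf M_j\bl'_j$, where $\mathsf M_j$ is $\W_{[j]}$ multiplied on both sides by partial isometries. So $\mathsf M_j$ has a singular value decomposition $\sum_i\sigma_i\bm u_i\bm v_i^\top$ with $\sum_i\sigma_i\le\nu$. Take the $j$-th block of $\rho$ to be
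\[
\frac1{2D\nu}\sum_i\sigma_i\binom{\bm u_i}{\bm v_i}\binom{\bm u_i}{\bm v_i}^{\!\top}.
\]
It has trace at most $1/D$ and contributes exactly $\bl_j^\top\mathsf M_j\bl'_j$ to $D\nu\,\Tr(\rho\,\sZ)$. Place the remaining trace on the $1\times1$ block. \qed

\subsection{Combining the two learners (Lemma~\ref{lem:hybrid})}

For a real sequence $z_\tau$, write $\tilde z_\tau=z_\tau-\sum_{s<\tau}\alpha_{\tau,s}z_s$. We use the ridge identity
\begin{equation}\label{eq:ridge}
\sum_\tau\frac{\tilde z_\tau^2}{1+\kappa_\tau}
=\min_{\bm a}\Big\{\frac{\|\bm a\|^2}{\nu^2}+\sum_\tau(z_\tau-\bm a^\top\bpsi_\tau)^2\Big\}.
\end{equation}
To check it, note that $\tilde z_\tau$ is the residual at time $\tau$ of the minimizer for the first $\tau-1$ samples. Adding sample $\tau$ therefore raises the minimum by
\[
\min_{\bm u}\big\{\bm u^\top\sA_{\tau-1}\bm u+(\tilde z_\tau-\bm u^\top\bpsi_\tau)^2\big\}=\frac{\tilde z_\tau^2}{1+\kappa_\tau}.
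\]

For any $\bm v$, apply Eq.~\eqref{eq:ridge} to each coordinate of $\sZ_\tau\bm v$, and bound the minimum by its value at $\bm a=\bm0$. Summing over coordinates gives
\begin{equation}\label{eq:variance}
\sum_\tau\sG_\tau^2\preceq\sum_\tau\frac{\tilde\sZ_\tau^2}{1+\kappa_\tau}\preceq\sum_\tau\sZ_\tau^2\preceq\Lambda\sI .
\end{equation}
In particular, $\|\epsilon\sG_\tau\|\le1/2$.

Let $\Phi_\tau$ be the trace of the exponential in Eq.~\eqref{eq:rho}, so that $\Phi_1=d_Z$. The Golden--Thompson inequality states that $\Tr\,\mathrm e^{X+Y}\le\Tr(\mathrm e^X\mathrm e^Y)$ for symmetric $X$ and $Y$. Together with $\mathrm e^{-x-x^2}\le1-x$ for $|x|\le1/2$, it gives
\[
\Phi_{\tau+1}\le\Phi_\tau\big(1-\epsilon\Tr(\rho_\tau\sG_\tau)\big).
\]
The final value of $\ln\Phi$ is at least the top eigenvalue of the exponent. By Eq.~\eqref{eq:variance}, it is therefore at least $-\epsilon\sum_\tau\Tr(\rho\,\sG_\tau)-\epsilon^2\Lambda$. It follows that
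\begin{equation}\label{eq:mmw}
\sum_\tau\Tr\big((\rho_\tau-\rho)\sG_\tau\big)\le\frac{\ln d_Z}\epsilon+\epsilon\Lambda=\sqrt\Lambda\,\big(2\ln d_Z+\tfrac12\big).
\end{equation}

Let $u_\tau$ be the unclipped prediction in Eq.~\eqref{eq:predict}, and let $u'_\tau$ be the same expression with $\rho$ in place of $\rho_\tau$. Since $y_\tau\in[0,1]$, we have $(\hat p_\tau-y_\tau)(u_\tau-\hat p_\tau)\ge0$. Convexity then gives
\[
(y_\tau-\hat p_\tau)^2-(y_\tau-u'_\tau)^2\le2(\hat p_\tau-y_\tau)(\hat p_\tau-u'_\tau)\le2(\hat p_\tau-y_\tau)(u_\tau-u'_\tau).
\]
Dividing by $1+\kappa_\tau$, summing, and using Eq.~\eqref{eq:mmw},
\[
\sum_\tau\frac{(y_\tau-\hat p_\tau)^2}{1+\kappa_\tau}\le\sum_\tau\frac{(y_\tau-u'_\tau)^2}{1+\kappa_\tau}+b\sqrt\Lambda\,(4\ln d_Z+1).
\]
Now $y_\tau-u'_\tau=\tilde z_\tau$ for the sequence $z_\tau=y_\tau-b\,\Tr(\rho\,\sZ_\tau)$. By Eq.~\eqref{eq:ridge}, the sum on the right is at most the loss of $(\bm a,\rho)$ plus $\|\bm a\|^2/\nu^2$. By the matrix determinant lemma, removing the denominators on the left costs at most
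\[
\sum_\tau\frac{\kappa_\tau}{1+\kappa_\tau}\le\sum_\tau\ln(1+\kappa_\tau)
=\ln\det\Big(\sI+\nu^2\sum_\tau\bpsi_\tau\bpsi_\tau^\top\Big)\le d_\psi\ln(1+n\nu^2).
\]
This proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:regression}}

Lemma~\ref{lem:hybrid} holds for all $(\bm a,\rho)$ simultaneously, so the pair may depend on the whole sequence. With the pair from Lemma~\ref{lem:represent}, the regret is at most
\[
D+Ddm^2\ln(1+n\nu^2)+D\nu(1+\lceil\log_2n\rceil)\sqrt{n/m}\,\big(4\ln(D(md+n))+1\big).
\]
The chosen $m$ satisfies $dm^2\le2d+2\nu^{4/5}d^{1/5}n^{2/5}$ and $\nu\sqrt{n/m}\le\nu^{4/5}d^{1/5}n^{2/5}$. \qed

\section{Derivation of the regret bound}\label{app:im}

Theorem~\ref{thm:upper} follows from Theorem~\ref{thm:regression} and the next lemma.

\begin{lemma}\label{lem:reduction}
Suppose the forecaster predicts in $[0,1]$ and has square-loss regret at most $L\ge1$ against $\W$ on every sequence of at most $T$ samples. Then Algorithm~\ref{alg} satisfies
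\[
\Reg_T\le O\big(|\cV||\cE|^{5/2}\sqrt{TL}\,\ln(2T)\big).
\]
\end{lemma}

\subsection{Monotonicity and smoothness}

Couple the cascades under $\sP$ and $\sP'$ by using one uniform random variable per edge. This shows that $g$ is nondecreasing in $\sP$. The two cascades coincide unless some edge observed under $\sP$ has different responses in them.

Whether an edge is observed is independent of its own variable, because a shortest live path to a user uses no edge leaving that user. A union bound now gives the smoothness condition of \citet{wangchen}. For $\varphi=g$, and for $\varphi=\pi_{e'}$ with any edge $e'$,
\begin{equation}\label{eq:smooth}
|\varphi(\cS,\sP')-\varphi(\cS,\sP)|\le\sum_e\pi_e(\cS,\sP)\,|p'_e-p_e| .
\end{equation}

\subsection{Bounding the regret of one round}

Failures of Eq.~\eqref{eq:mc} or of $\mathtt{ORACLE}$ add at most $|\cV|$ to the total expected regret. Consider a round without failure, and define
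\[
\delta_e=|\hat p_e-p^*_e|,\qquad g^*=\max_{\cS}g(\cS,\sP^*),\qquad u_i=\sum_e\pi_e(\cS^{(i)},\sP^*)\delta_e .
\]
Let $\omega^*=\frac\gamma T\sum_ec_e^{\rm end}\delta_e^2$, where $c_e^{\rm end}$ is the count at the end of the inner loop.

In every iteration, the winning score is at least $\eta g^*-2\omega^*-1/T$. If $\omega^*>1$, this holds because all scores are at least $-1$. Otherwise, take the smallest $\omega\in\Omega$ with $\omega\ge\omega^*$, so that $\omega\le2\omega^*+1/T$. Since $c_e\le c_e^{\rm end}$, we have $\delta_e^2\le\omega T/(\gamma c_e)$. Hence $\sP^\omega\ge\sP^*$ entrywise, and monotonicity gives $g(\cS^\omega,\sP^\omega)\ge\eta g^*$.

For an upper bound, write $\bar\pi_{e,i}=\bar\pi_e(\cS^{(i)},\hat\sP)$. Apply Eq.~\eqref{eq:smooth} at $\hat\sP$ and then at $\sP^*$. The winning score in iteration $i$ is at most
\[
\frac1T+g(\cS^{(i)},\sP^*)+u_i+\sqrt\omega\sum_e\bar\pi_{e,i}\sqrt{\frac T{\gamma c_e}}-\omega
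\ \le\ \frac1T+g(\cS^{(i)},\sP^*)+u_i+\frac{T|\cE|}{4\gamma}\sum_e\frac{\bar\pi_{e,i}^2}{c_e}.
\]
Since $x\le2\ln(1+x)$ on $[0,1]$, the sum of $\bar\pi_{e,i}^2/c_e$ over the iterations is at most $2\ln(1+T)$. Writing $\langle\cdot\rangle$ for the average over $i$, we obtain
\[
\eta g^*-\langle g(\cS^{(i)},\sP^*)\rangle\le2\omega^*+\frac2T+\langle u_i\rangle+\frac{|\cE|^2\ln(1+T)}{2\gamma}.
\]

By Eqs.~\eqref{eq:mc} and~\eqref{eq:smooth}, $\bar\pi_{e,i}\le\pi_e(\cS^{(i)},\sP^*)+u_i+1/T$. Since $\delta_e\le1$, this gives $\bar\pi_{e,i}\delta_e\le2u_i+1/T$, and hence
\[
\omega^*\le\gamma|\cE|\big(3/T+8\langle u_i^2\rangle\big).
\]
We also have $u_i\le\gamma u_i^2+1/(4\gamma)$, $\ u_i^2\le|\cE|\sum_e\pi_e(\cS^{(i)},\sP^*)\delta_e^2$, and $\gamma\le\sqrt T$. Therefore
\begin{equation}\label{eq:round}
\eta g^*-\langle g(\cS^{(i)},\sP^*)\rangle\le17\gamma|\cE|^2\Big\langle\sum_e\pi_e(\cS^{(i)},\sP^*)\delta_e^2\Big\rangle+O\Big(\frac{|\cE|^2\ln(2T)}\gamma\Big).
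\end{equation}

\subsection{Summing over rounds}

Given the past, the contexts and $\cS_t$, edge $e$ is passed to the forecaster with probability $\pi_e(\cS_t,\sP^*_t)/|\cE|$. This event is independent of $y_{t,e}$, so the expected excess square loss on that sample is $\delta_{t,e}^2$. The forecaster's guarantee gives
\[
\E\sum_t\sum_e\pi_e(\cS_t,\sP^*_t)\,\delta_{t,e}^2\le|\cE|L .
\]
Summing Eq.~\eqref{eq:round}, we get $\Reg_T/|\cV|\le1+17\gamma|\cE|^3L+O(T|\cE|^2\ln(2T)/\gamma)$. Substituting $\gamma$ proves Lemma~\ref{lem:reduction}. \qed

\section{Derivation of the lower bound}\label{app:lower}

We hide a tensor PCA signal among $s-1$ independently generated signals of the same kind. A learner with small regret must correlate with their sum. By symmetry it correlates with the hidden signal at level $s^{-1/2}$, which is enough for detection.

\subsection{The instances}

Let $\bm e_0,\dots,\bm e_{d-1}$ be the standard basis of $\R^d$. There are two users, with features $\bm e_1$ and $\bm e_2$, and an edge in each direction. Let $D=k+2$ and $N=(d-1)^k$. In each round, draw $\bm i$ uniformly from $\{1,\dots,d-1\}^k$, and use the campaign features $\bphi_{l+2}=(\bm e_0+\bm e_{i_l})/\sqrt2$ for $l=1,\dots,k$.

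Let $V_1,\dots,V_s$ be independent. Each is the outer product of $k$ independent uniform sign vectors supported on coordinates $1,\dots,d-1$. Put $F=\sum_rV_r$, $\beta=1/(s\sqrt N)$ and $\bm u=\bm e_1+\bm e_2$, and define
\begin{equation}\label{eq:hard}
\W=\tfrac13\big[\bm u\circ\bm u\circ\bm e_0^{\circ k}+\bm e_1\circ\bm e_2\circ\beta F\big].
\end{equation}
This satisfies Eq.~\eqref{eq:cp} with $R=s+1$ and $\nu=1$. With $p_0=2^{-k/2}/3$, the activation probabilities are
\[
p^*_{1\to2}=p_0(1+\beta F(\bm i)),\qquad p^*_{2\to1}=p_0 .
\]
Let $a_t=1$ if user 1 is seeded and $a_t=-1$ otherwise. The regret of round $t$ is $\frac12p_0\beta(|F(\bm i_t)|-a_tF(\bm i_t))$.

Each $F(\bm i)$ is a sum of $s$ independent signs, with second moment $s$ and fourth moment at most $3s^2$. H\"older's inequality gives $\E|F(\bm i)|\ge\sqrt{s/3}\ge\sqrt s/2$. Consequently, averaging over the instances,
\begin{equation}\label{eq:correlate}
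\Reg_T\le\tfrac18p_0\beta T\sqrt s\quad\Longrightarrow\quad\E\sum_ta_tF(\bm i_t)\ge\tfrac14T\sqrt s .
\end{equation}

\subsection{Choice of parameters}

Take an input of dimension $n$ as in Conjecture~\ref{conj}. Let $J=\lceil\ln n\rceil$ and $d=1+\lfloor n/(kJ)\rfloor$. Using $kJ$ disjoint sets of $d-1$ indices, extract $J$ independent subtensors with $N$ entries each. In the null case, each is pure noise. In the planted case, each has the law of $\lambda V_1+G$, with $\lambda=N^{-1/4-\delta+o(1)}$.

For a constant $\sigma$ with $0\le\sigma<1/2-2\delta$, let $s=\lfloor N^\sigma\rfloor$. Let $h$ be the largest even integer at most $\lambda^2/(36\beta^2)$, and let $T=Nh/2$. Then
\[
h=N^{1/2+2\sigma-2\delta+o(1)},\qquad T=N^{3/2+2\sigma-2\delta+o(1)},\qquad
\tfrac18p_0\beta T\sqrt s=N^{1+3\sigma/2-2\delta+o(1)} .
\]
The function $\alpha(\sigma)=\sigma/(3/2+2\sigma)$ increases from $0$ to $1/5$ on $[0,1/2]$, and
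\[
\frac{1+3\sigma/2}{3/2+2\sigma}=\frac23+\frac{\alpha(\sigma)}6 .
\]

If $\alpha=0$, take $\sigma=0$. Otherwise, choose $\sigma$ with $\alpha-\varepsilon<\alpha(\sigma)<\alpha$. Next choose $\delta>0$, independently of $k$, so small that $\sigma<1/2-2\delta$ and, for large $N$,
\[
s\le T^\alpha,\qquad \tfrac18p_0\beta T\sqrt s\ge T^{2/3+\alpha/6-\varepsilon/2}.
\]
Finally, fix $k>\max\{3,4C/\varepsilon\}$. Since $T\ge N$, we have $Cd^C\le T^{\varepsilon/2}$ for large $N$. An algorithm contradicting Theorem~\ref{thm:lower} therefore satisfies the premise of Eq.~\eqref{eq:correlate}. We turn it into a test.

\subsection{Simulating the responses}

Let $Y$ be one of the subtensors. We use Gaussian cloning \citep[see, e.g.,][]{brennan}. Draw fresh standard Gaussian noise $G'$ and set $Y^\pm=(Y\pm G')/\sqrt2$. The noises in $Y^+$ and $Y^-$ are independent and standard. The simulation uses only $Y^+$.

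For each index $\bm i$, append $h-1$ fresh standard Gaussians to $Y^+(\bm i)$. Multiply this vector by an orthogonal matrix whose first column has all entries $h^{-1/2}$, and take signs. In the planted case, given $V_1$, this produces $h$ independent signs of mean $\beta'V_1(\bm i)$, where
\[
\beta'=\Pr\big(|\mathcal N(0,1)|\le\lambda/\sqrt{2h}\big)\ge\frac\lambda{3\sqrt h}\ge2\beta .
\]

Draw $V_2,\dots,V_s$ and the indices $\bm i_1,\dots,\bm i_T$. Abort if some index occurs more than $h$ times. Each count has mean $h/2$, so by the Chernoff bound this has probability at most $N\mathrm e^{-h/6}$.

In round $t$, form a sign $\xi_t$ as follows. With probability $\beta/\beta'$, use an unused sign belonging to $\bm i_t$. Otherwise, draw a fresh sign with mean
\[
\frac\beta{1-\beta/\beta'}\sum_{r\ge2}V_r(\bm i_t),
\]
whose absolute value is at most $2/\sqrt N\le1$. In the planted case, given the $V_r$ and the indices, the $\xi_t$ are independent with means $\beta F(\bm i_t)$.

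Make the edge $1\to2$ live if $\xi_t=1$ and an independent coin of bias $2p_0$ succeeds. Make the edge $2\to1$ live independently with probability $p_0$. In the planted case, both responses have exactly the law of instance~\eqref{eq:hard}. Run the learner on them and record
\[
A(\bm i)=\frac1h\sum_{t:\,\bm i_t=\bm i}a_t\in[-1,1].
\]
If the simulation aborted, set $A=0$.

\subsection{Detecting the signal}

Consider the planted case, and let $c_r=(A,V_r)/N$. Unless the simulation aborted, $\sum_rc_r=\frac1{2T}\sum_ta_tF(\bm i_t)$. For large $N$, Eq.~\eqref{eq:correlate} gives
\[
\E\sum_rc_r\ge\sqrt s/8-sN\mathrm e^{-h/6}\ge\sqrt s/10 .
\]
Let $\Gamma_{r,r'}=(V_r,V_{r'})/N$. Since $\|A\|_F^2\le N$, we have $\sum_rc_r^2\le\|\Gamma\|$. The diagonal entries of $\Gamma$ equal one, and the others have second moment $1/N$. Thus
\[
\E\|\Gamma\|\le1+\E\|\Gamma-\sI\|_F\le1+s/\sqrt N\le2 .
\]
The joint law of $(V_1,\dots,V_s,A)$ is invariant under permuting the $V_r$. Hence $\E c_1\ge1/(10\sqrt s)$ and $\E c_1^2\le2/s$. For $x>0$, Cauchy--Schwarz gives $\E c_1\le x+\sqrt{\E c_1^2\,\Pr(c_1\ge x)}$. It follows that
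\begin{equation}\label{eq:pz}
\Pr\Big(c_1\ge\frac1{20\sqrt s}\Big)\ge\frac1{800}.
\end{equation}

Now compute $\zeta=(A,Y^-)/\sqrt N$. The noise in $Y^-$ is independent of $A$ and the $V_r$. Given these, $\zeta$ is Gaussian with variance at most one. In the null case its mean is zero, so $\Pr(\zeta>\ln N)\le\mathrm e^{-(\ln N)^2/2}$. In the planted case its mean is $\lambda\sqrt{N/2}\,c_1$. On the event in Eq.~\eqref{eq:pz}, this is at least $N^{1/4-\delta-\sigma/2-o(1)}$, a positive power of $N$. So $\Pr(\zeta>\ln N)\ge1/1000$ for large $N$.

Repeat this independently for the $J$ subtensors, and declare a signal if $\zeta>\ln N$ at least once. The two error probabilities are at most $J\mathrm e^{-(\ln N)^2/2}$ and $(1-1/1000)^J$, and both tend to zero. Since $k$ is fixed, $N$ and $T$ are polynomial in $n$, and so is the running time. This contradicts Conjecture~\ref{conj} and proves Theorem~\ref{thm:lower}. \qed

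\section{Derivation of the bounds without a time limit}\label{app:stat}

\paragraph{Part (a).}
Take a $1/(2D)$-net of the unit sphere of $\R^d$ with at most $(5D)^d$ points. Its convex hull contains the ball of radius $1-1/(2D)$. Let $\mathcal U$ be the set of $D$-fold outer products of net points. By multilinearity and $(1-1/(2D))^D\ge1/2$, the convex hull of $\mathcal U$ contains every rank-one tensor of norm at most $1/2$. It therefore contains $\W/(2\nu)$.

Apply a single splitter, with $m=\lceil n^{1/3}\rceil$, to the whole tensors $\X_\tau$. Let $\bpsi_\tau\in\R^m$ be the coordinates of $\bh_\tau$, and let $\sZ_\tau$ be diagonal with entries $(U,\bl_\tau)$ for $U\in\mathcal U$. Lemma~\ref{lem:split} gives $\sum_\tau\sZ_\tau^2\preceq\Lambda\sI$. Moreover,
\[
(\W,\X_\tau)=\bm a^\top\bpsi_\tau+2\nu\,\Tr(\rho\,\sZ_\tau)
\]
for some $\bm a$ with $\|\bm a\|\le\nu$ and a diagonal density matrix $\rho$. Lemma~\ref{lem:hybrid} with $b=2\nu$ gives square-loss regret $\tilde O(\nu Dd\,n^{1/3})$. Now apply Lemma~\ref{lem:reduction} with $n=T$.

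\paragraph{Part (b).}
Write each term of Eq.~\eqref{eq:cp} as a weight times an outer product of unit vectors. Round the weights and vectors to accuracy $1/(TRD\nu)$. This changes every prediction by $O(1/T)$ and leaves $M$ candidates, where $\ln M=O(RDd\ln(TRD\nu))$. Clip their predictions to $[0,1]$. Exponential weights over $M$ experts has square-loss regret at most $2\ln M$ on $[0,1]$ \citep[Chapter~3]{cbl}. Now apply Lemma~\ref{lem:reduction}.

\paragraph{Part (c).}
In Eq.~\eqref{eq:hard}, replace $\beta F$ by $\Xi/N$, where $\Xi$ has independent uniform signs on $\{1,\dots,d-1\}^k$. Expanding entrywise shows that Eq.~\eqref{eq:cp} still holds with $\nu=1$. Take $k>\max\{8,C/\varepsilon\}$ and $T=N^3$.

The divergence between Bernoulli laws with means $p$ and $q$ is at most $(p-q)^2/(q(1-q))$. Flipping one entry of $\Xi$ therefore changes the law of all indices and responses by a Kullback--Leibler divergence of at most
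\[
\frac TN\cdot\frac{(2p_0/N)^2}{p_0/4}=16p_0\le\frac13 .
\]
By Pinsker's inequality, the total variation distance is less than $1/2$. The index $\bm i_t$ is independent of the past and of $\Xi$. Thus, in each round, the learner chooses the worse seed with probability at least $1/4$, at a cost of $p_0/N$. The regret averaged over $\Xi$ is at least $p_0T^{2/3}/4$, which exceeds $Cd^CT^{2/3-\varepsilon}$ for large $d$. \qed

\end{document}
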